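\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cb}{\overline{C}}

\begin{document}

\title{A Square-Root Law for the Gap to the Cut-Set Bound in Binary-Input and Gaussian Relay Networks Without Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the cut-set bound can be from the capacity of a relay network with one source and one destination, in which every node broadcasts to its neighbors over independent noisy links that do not interfere. For a network with $E$ links, routing guarantees a fraction $1/E$ of the cut-set bound. We show that if the links have binary inputs or are Gaussian, then a fraction $c/\sqrt E$ is always achievable, where $c>0$ is an absolute constant. The topology and the noise levels are arbitrary, and for input alphabets of size $q$ the constant becomes $c/q$. This order is the best possible, already for a two-hop network of identical binary symmetric channels. The worst-case ratio of the cut-set bound to the capacity is therefore $\Theta(\sqrt E)$. Some restriction on the input alphabets is necessary: without one, the worst-case ratio is $\Theta(E)$.

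In our scheme, relays that cannot decode send coarse estimates of the transmitted symbol along a random tree drawn from a maximum flow. The estimates are added where they meet, and are decoded inside the network. The main step is a rule for choosing the decoding nodes that limits the load on every node simultaneously.
\end{abstract}

\section{Introduction}

The cut-set bound of Cover and El Gamal \cite{CEG,EK} is the standard benchmark for communication over relay networks. For networks without interference, it equals the capacity if the links are deterministic \cite{RK}, or if they are erasure channels whose erasure locations are all known to the destination \cite{Dana}. For general noisy links it does not. Following Zhang \cite{Zhang} and Xue \cite{Xue}, Wu, \"Ozg\"ur and Xie \cite{WOX} quantified the reason for the symmetric primitive relay channel. If the relay's message is nearly a function of the transmitted codeword, then it can nearly be recovered from an independent copy of the relay's observation. A relay that contributes anything new must therefore spend part of its rate on noise. Stronger converses were later obtained for one relay \cite{WBO,LO,EGN} and for two \cite{WOPS,GLL}.

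These results lead to the question of how much this effect can cost in a large network. For Gaussian networks, the order of the worst additive loss is known. It is at most linear in the number of nodes \cite{ADT,NNC}, and a linear loss does occur \cite{CO,WO}. An additive guarantee says nothing, however, when the rates are small. This is the case for binary symmetric links with crossover probability $p\to1/2$, the regime in which \cite{WOX} found the cut-set bound to be most misleading. There the relevant quantity is the \emph{ratio} of the cut-set bound to the capacity.

Avestimehr, Diggavi and Tse \cite{ADT} bounded this ratio by $2\Delta(\Delta+1)$ for Gaussian networks of maximum degree $\Delta$, by using the links separately. In the absence of interference the same idea gives $\Delta$, which can be as large as the number of links $E$, up to a constant. Niesen and Diggavi \cite{ND} obtained much better ratios for one topology, the Gaussian diamond network with a coherent multiple-access hop.

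In this paper we determine the worst-case ratio, up to a constant factor, over all topologies with $E$ links. We consider networks with one source, one destination, independent noises and no interference, whose links are Gaussian or have input alphabets of bounded size. The ratio is $\Theta(\sqrt E)$. Our main contribution is the coding theorem, which shows that every such network achieves a fraction $\Omega(1/\sqrt E)$ of its cut-set bound. The matching example is a diamond network of very noisy binary symmetric channels. Its converse is a short application of the method of Liu and \"Ozg\"ur \cite{LO}, who recast the argument of \cite{WOX} in terms of reverse hypercontractivity. The same method shows that for unrestricted alphabets the ratio is $\Theta(E)$.

Several ingredients of the scheme are known. Concentrating a weak signal into fewer symbols before relaying it is the idea behind bursty relaying \cite{EMZ,ND}. Polymatroidal flows \cite{LM} were applied to wireless networks in \cite{KV}. Letting each node pick one outgoing link at random in proportion to a flow is the rounding used for confluent flows in \cite{CRS}. Linear combining and requantization inside a network are studied in \cite{PSSS,YGK}. What is new here is a rule that decides which estimates are combined, how finely they are quantized and where they are decoded, together with the resulting guarantee for arbitrary networks.

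\subsection{Organization of the Paper}
Section \ref{S:model} gives the network model, and Section \ref{S:existing} recalls the existing bounds. Section \ref{S:main} states the coding theorem. Section \ref{S:diamond} shows that it is tight and gives a consequence for networks with interference. The proofs are in Sections \ref{S:proof1} and \ref{S:proof2}, and Section \ref{S:conclusion} lists some open problems. Logarithms are to base 2.

\section{Network Model}\label{S:model}

A network is a finite directed graph, possibly with cycles, with a source $s$ and a destination $d$. Let $N(u)$ be the set of out-neighbors of node $u$. In each channel use, every node $u$ sends one input $X_u$, and each $v\in N(u)$ receives an output $Y_{uv}$. Given the inputs, the outputs are independent across links and time, and the law of $Y_{uv}$ depends only on $X_u$. A node observes each of its incoming links separately. Each node is of one of the following types.
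\begin{enumerate}
\item \emph{Discrete:} $X_u$ takes at most $q$ values, and the outgoing links are arbitrary channels with finite output alphabets.
\item \emph{Gaussian:} $Y_{uv}=\sqrt{g_{uv}}\,X_u+N_{uv}$, where $N_{uv}\sim\mathcal N(0,1)$ and $X_u$ has average power at most one.
\item \emph{Digital:} $u$ sends bits at rate $R_u$, and all its out-neighbors receive them without error.
\end{enumerate}
We always take $q\ge2$, and $q=2$ if there are no discrete nodes. The symmetric primitive relay channel of \cite{WOX} is the three-node network with a discrete source and a digital relay.

In a code of rate $R$ and length $n$, the source has a message uniformly distributed over $2^{nR}$ values. Each input of a node is a function of the symbols it has received earlier, and also of the message if the node is $s$. The destination estimates the message after $n$ channel uses. The capacity $C$ is the supremum of the rates at which the average error probability can be made to vanish.

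\section{Existing Bounds}\label{S:existing}

Fix an input distribution for each discrete node, and let $X_u\sim\mathcal N(0,1)$ for each Gaussian node. For $J\subseteq N(u)$, define
$$\kappa_u(J):=I\big(X_u;(Y_{uj})_{j\in J}\big).$$
For a digital node, let $\kappa_u(J):=R_u$ when $J\neq\emptyset$ and $\kappa_u(\emptyset):=0$. Since the outputs are conditionally independent, $\kappa_u$ is monotone and submodular, and in particular subadditive. Independent inputs are optimal in the cut-set bound \cite{EK} when there is no interference, so the bound takes the following form.

\begin{proposition}[Cut-Set Bound]
The capacity satisfies $C\le\Cb$, where
\begin{equation}\label{E:cutset}
\Cb:=\max\ \min_{\Omega:\ s\in\Omega,\ d\notin\Omega}\ \sum_{u\in\Omega}\kappa_u\big(N(u)\setminus\Omega\big)
\end{equation}
and the maximum is over the input distributions of the discrete nodes.
\end{proposition}

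The following is the interference-free form of the multiplicative guarantee in \cite{ADT}.

\begin{proposition}[Routing]\label{P:routing}
If every node has at most $\Delta$ outgoing links, then $C\ge\Cb/\Delta$.
\end{proposition}

To see this, let each node divide its time equally among its outgoing links. This creates a network of bit pipes, whose minimum cut is at least $\Cb/\Delta$ by subadditivity.

We are interested in the worst-case ratio
$$\Gamma(q,E):=\sup\ \Cb/C,$$
taken over all networks with $\Cb>0$, at most $E$ links, and discrete input alphabets of size at most $q$. We write $\Gamma(\infty,E)$ when the alphabets may have any finite size. Proposition \ref{P:routing} gives $\Gamma(q,E)\le\Gamma(\infty,E)\le E$.

\section{A New Lower Bound on the Capacity}\label{S:main}

\subsection{Improving on Routing}
We first describe the scheme informally. Suppose that the source broadcasts to $K$ relays, that each relay has a link to the destination, and that all links are binary symmetric with capacity about $1/K$. The cut-set bound is of order one, but a relay can decode only at rate $1/K$. Let the source repeat each coded bit $\sqrt K$ times. A relay's estimate of that bit is then worth about $1/\sqrt K$ bits, so $\sqrt K$ estimates suffice to guess it with constant reliability. Each relay has enough rate to report a fraction $1/\sqrt K$ of its estimates. This gives a rate of order $1/\sqrt K$, at the price of sending $\sqrt K$ bits of estimates for each message bit.

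In a general network these estimates have to cross further broadcast nodes, which are themselves inefficient, and the losses could multiply. We avoid this by adding estimates of the same symbol where they meet, and by decoding inside the network. Decoding early is expensive for the transmitter, because few estimates have been collected and it must repeat more. Decoding late is expensive for the relays. The proof shows that the two costs can be balanced at all nodes at once.

\subsection{The Coding Theorem}

\begin{theorem}\label{T:main}
For every network as in Section \ref{S:model} with at most $E$ links and discrete input alphabets of size at most $q$,
$$C\ \ge\ \frac{\Cb}{12000\,q\sqrt E}.$$
\end{theorem}

The factor does not depend on the topology, the noise levels, the digital rates or the output alphabets. We have not optimized the numerical constant.

\section{Binary Symmetric and Other Diamond Networks}\label{S:diamond}

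A \emph{diamond network} has a source, $K\ge2$ relays and a destination, with a link from the source to each relay and from each relay to the destination. It has $2K$ links. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{T:bsc}
Consider a diamond network whose links are all Gaussian with gain $g$, or all binary symmetric with crossover probability $p=\Phi(-\sqrt g)$. Then
$$C\le g\sqrt K\log e .$$
If $g=1/K$, then $\Cb\ge1/5$, while $C\le(\log e)/\sqrt K$.
\end{theorem}

In this example $p\to1/2$ as $K$ grows, and the capacity vanishes although the cut-set bound does not. The next theorem shows that the dependence on $q$ cannot be removed from Theorem \ref{T:main}.

\begin{theorem}\label{T:large}
For every $K\ge2$ there is a diamond network with a discrete source, $K$ identical source--relay links and digital relays for which $\Cb\ge KC/4>0$.
\end{theorem}

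Take $K=\lfloor E/2\rfloor\ge E/3$ for $E\ge4$, and use $\Cb\ge C$ for smaller $E$. The three theorems and Proposition \ref{P:routing} then determine the order of the worst-case ratio.

\begin{corollary}
For every $E\ge1$ and every finite $q\ge2$,
$$\frac{\sqrt E}{13}\le\Gamma(q,E)\le12000\,q\sqrt E,\qquad\qquad \frac{E}{12}\le\Gamma(\infty,E)\le E .$$
\end{corollary}

\subsection{Gaussian Networks with Interference at Low Power}
Consider the usual Gaussian relay network, in which $v$ receives $\sum_uh_{uv}X_u+N_v$, the noises are independent with unit variance, and every node has power $P$. Let $C(P)$ be its capacity, and let $G$ be the minimum over cuts $\Omega$ of $\sum_{u\in\Omega,v\notin\Omega}h_{uv}^2$. As $P\to0$, the cut-set bound evaluated with \emph{independent} inputs is $GP(\log e)/2+o(P)$. The following statement concerns this benchmark, which can be smaller than the cut-set bound with correlated inputs.

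\begin{corollary}
If at most $E$ gains are nonzero, then $\liminf_{P\to0}C(P)/P\ge G/(40000\sqrt E)$. For $E=3K$ and $K\ge2$, there is a network with $G>0$ and $C(P)/P\le3G/\sqrt E$ for all $P$.
\end{corollary}
\begin{IEEEproof}
Let the $\nu$ nodes transmit in turn, each with power $\nu P$. This creates a network without interference, used once every $\nu$ channel uses, whose cut-set bound is $\nu GP(\log e)/2+o(P)$. Theorem \ref{T:main} gives the first claim. For the second, join $s$ to $d$ by $K$ disjoint paths of three links with unit gains, so that $G=K$. Giving the destination the observations of the second relay on each path produces the Gaussian diamond network of Theorem \ref{T:bsc} with $g=P$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T:main}}\label{S:proof1}

We convert the cut-set bound into a flow, state two lemmas, and use them to build and analyze the scheme. The lemmas are proved in the last two subsections.

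\subsection{From Cuts to a Flow}
Assume $\Cb>0$, and fix input distributions that attain \eqref{E:cutset}. We use the max-flow min-cut theorem for polymatroidal networks \cite{LM}, in the case where only outgoing links are constrained. It states that for monotone submodular functions $\kappa_u$ with $\kappa_u(\emptyset)=0$, the largest value of an $s$--$d$ flow $f$ satisfying
\begin{equation}\label{E:poly}
\sum_{j\in J}f_{uj}\le\kappa_u(J)\qquad\text{for all $u$ and }J\subseteq N(u)
\end{equation}
equals the minimum over $\Omega$ in \eqref{E:cutset}.

Take such a flow of value $\Cb$ and cancel its cycles. Decompose it into at most $E$ paths, and delete the paths of value less than $\Cb/(2E)$. What remains is an acyclic flow $f$ of value $F\ge\Cb/2$ that still satisfies \eqref{E:poly}. Put $\phi_{uv}:=f_{uv}/F$. Every positive $\phi_{uv}$ is at least $1/(2E)$.

From now on we keep only the nodes and links that carry flow. We order the nodes topologically, with $s$ first and $d$ last. For $v\ne d$, let $D_v$ be the number of outgoing links, and put
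$$\phi_v:=\sum_{v'}\phi_{vv'},\qquad \ell_v:=D_v/\phi_v .$$
Put also $\phi_d=\ell_d=1$. We call $\ell_v$ the \emph{length} of $v$. Since $D_v/(2E)\le\phi_v\le1$ and $D_s\ge1$,
\begin{equation}\label{E:length}
1\le\ell_v\le2E,\qquad \sum_{v\ne s}\phi_v\ell_v\le E .
\end{equation}

A \emph{random successor} of $v$ is a node $v'$ drawn with probability $\phi_{vv'}/\phi_v$. It satisfies
\begin{equation}\label{E:inverse}
\Ex\,[1/\phi_{vv'}]=\ell_v .
\end{equation}
The \emph{flow walk} starts at $s$ and moves to independent random successors until it reaches $d$. By flow conservation, it visits $v$ with probability $\phi_v$.

\subsection{Hops and Groups}
The message will travel in hops. In one hop, a node $u$ that knows some message bits broadcasts them to a set $J$ of neighbors. Their estimates are added along a tree, and the root of the tree decodes. The first lemma gives the cost of a hop. The number $\eta_v$ in it is the relative distortion that node $v$ may introduce.

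\begin{lemma}\label{L:hop}
Let $J\subseteq N(u)$ with $\kappa_u(J)>0$. For each $j\in J$ take a directed path from $j$ to a common node $w$, such that the paths avoid $u$ and their union is a tree directed towards $w$. Give each node $v\ne w$ of the tree a number $\eta_v>0$, such that these numbers sum to at most $1$ along each path. Then, as $k\to\infty$, $k$ bits can be sent from $u$ to $w$ with vanishing error probability, in such a way that
\begin{enumerate}
\item $u$ makes at most $\big(434q/\kappa_u(J)+o(1)\big)k$ channel uses;
\item each node $v\ne w$ of the tree passes at most $18k/\sqrt{\eta_v}$ bits to its parent.
\end{enumerate}
\end{lemma}

The second lemma chooses the sets $J$ and the roots. Fix $u\ne d$. A \emph{successor map} $T$ assigns an out-neighbor $T(v)$ to each node $v$ with $u<v<d$. On each out-neighbor $j$ of $u$ we place a \emph{token}, also called $j$, of weight $m_j:=\phi_{uj}/\phi_u$. The weights sum to one, and each is at least $1/(2E)$.

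Token $j$ moves along $j,T(j),T(T(j)),\ldots,d$. At a node $v$ of this trajectory, its \emph{age} $A_j(v)$ is the total length of the nodes from $j$ to $v$, both included. By \eqref{E:length}, all ages lie in $[1,2E^2]$. If $B$ is a set of tokens that all pass through $v$, its \emph{weight} and its \emph{work} at $v$ are
$$m(B):=\sum_{j\in B}m_j,\qquad W(B,v):=\sum_{j\in B}m_jA_j(v).$$

We will partition the tokens into \emph{groups}. Each group $J$ has a \emph{root} $w$ through which all its tokens pass. The group \emph{uses} $v$ if one of its tokens passes through $v$ strictly before reaching $w$. Given a threshold $a$, the group is \emph{full} if $W(J,w)\ge a$.

\begin{lemma}\label{L:group}
For every threshold $a\ge0$ and every successor map $T$, the groups and their roots can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] The groups with root $v$ are determined by $a$ and by $T(v')$ for $v'<v$.
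\item[(b)] At most $4\sqrt E$ groups are not full.
\item[(c)] Every group $J$ with root $w$ satisfies $\sum_{j\in J}m_j\big(A_j(w)-\ell_w\big)\le2a$.
\item[(d)] Every node $v$ satisfies $\sum_{J\text{ uses }v}\sqrt{m(J)}\le9\sqrt{a/\ell_v}$.
\item[(e)] If $a\le1/(2E)$, then each token $j$ forms a full group by itself, with root $j$.
\end{enumerate}
\end{lemma}

Each group $J$ defines a hop from $u$ to its root. For each node $v$ used by $J$, put
$$\eta_v(J):=\frac{m(J)\,\ell_v}{4a}.$$
By (e), no node is used when $a=0$. For $j\in J$, let $\eta^{(j)}$ be the sum of these numbers along the trajectory of $j$ before the root. By (c), $\sum_{j\in J}m_j\eta^{(j)}\le m(J)/2$. Hence the set $J'$ of tokens in $J$ with $\eta^{(j)}\le1$ has weight at least $m(J)/2$, and \eqref{E:poly} gives $\kappa_u(J')\ge F\phi_um(J)/2$.

We apply Lemma \ref{L:hop} to $J'$. The bits that $v$ passes to $T(v)$ are sent with a point-to-point code, over a link whose capacity is at least $F\phi_{v,T(v)}$ by \eqref{E:poly}. Per message bit, the hop therefore asymptotically takes at most
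\begin{equation}\label{E:cost}
\frac{868q}{F\phi_um(J)}\ \text{ channel uses of $u$,}\qquad
\frac{18}{F\phi_{v,T(v)}\sqrt{\eta_v(J)}}\ \text{ channel uses of each $v$ used by $J$.}
\end{equation}

\subsection{The Random Route}
For each $u\ne d$ we draw three objects: a successor map $T_u$ whose values are independent random successors, a token $j_u$ with probabilities $m_j$, and a threshold. All these draws are independent, also across different $u$.

The threshold is drawn as follows. If $D_u\le\sqrt E$, it equals $a_u:=0$. Otherwise, let $n_u(a)$ be the expected number of full groups under $T_u$ at threshold $a$. By (e), $n_u(1/(2E))=D_u>\sqrt E$. Also, $n_u(a)=0$ for $a>2E^2$. By repeated doubling we find $a_u>0$ such that
$$n_u(a_u)\ge\sqrt E>n_u(2a_u).$$
The threshold equals $a_u$ with probability $\sqrt E/n_u(a_u)$, and $2a_u$ otherwise.

In both cases the threshold is at most $2a_u$, and the expected number of full groups is at most $2\sqrt E$. With (b), this gives
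\begin{equation}\label{E:count}
\Ex\,[\text{number of groups of }u]\le6\sqrt E .
\end{equation}
Let $\overline A_u$ be the expected age of token $j_u$ at the root of its group. This is also the expected total work of all groups at their roots. Counting only full groups at threshold $a_u$, we get
\begin{equation}\label{E:work}
\overline A_u\ge a_u\sqrt E .
\end{equation}

The \emph{route} is the sequence $u_0=s,u_1,u_2,\ldots,d$ in which $u_{i+1}$ is the root of the group of $u_i$ that contains $j_{u_i}$. A message bit that follows the route is carried from $u_i$ to $u_{i+1}$ by the hop of this group. For $u\ne d$, let $\lambda_u$ be the probability that $u$ is on the route. This event depends only on the objects drawn for nodes before $u$, so it is independent of the objects drawn for $u$.

We claim that
\begin{equation}\label{E:budget}
\lambda_u\le\phi_u,\qquad \sum_{u\ne d}\lambda_ua_u\le\sqrt E .
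\end{equation}
To prove this, consider the walk that goes from each $u_i$ to $j_{u_i}$ and then follows $T_{u_i}$ to $u_{i+1}$. Reveal all thresholds first. Then go through the nodes in order, and at node $v$ reveal $j_v$ and $T_u(v)$ for all $u<v$. Suppose the walk arrives at $v$ during a hop from $u$. By (a), whether this hop ends at $v$ is determined by what was revealed before $v$. The next node is $j_v$ if the hop ends and $T_u(v)$ if it does not. Either one is a random successor of $v$, independent of everything revealed before. The walk is thus the flow walk, which proves $\lambda_u\le\phi_u$.

Moreover, the final ages of the tokens $j_{u_0},j_{u_1},\ldots$ add up to the total length of the nodes visited after $s$. Taking expectations and using \eqref{E:length},
$$\sum_{u\ne d}\lambda_u\overline A_u=\sum_{v\ne s}\phi_v\ell_v\le E .$$
Together with \eqref{E:work}, this proves \eqref{E:budget}.

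We now bound the expected number of channel uses that a node makes for a bit following the route. Given $T_u$ and the threshold, the group $J$ of $u$ is selected with probability $m(J)$. By \eqref{E:cost}, \eqref{E:count} and \eqref{E:budget}, the hops that start at $v$ cost $v$ at most
\begin{equation}\label{E:origin}
\lambda_v\,\Ex\sum_Jm(J)\,\frac{868q}{F\phi_vm(J)}\ \le\ \frac{5208\,q\sqrt E}{F}.
\end{equation}
Next consider the hops that start at some $u<v$. For every $T_u$ and every value $a\le2a_u$ of the threshold, (d) gives
$$\sum_{J\text{ uses }v}\frac{m(J)}{\sqrt{\eta_v(J)}}
=2\sqrt{\frac a{\ell_v}}\sum_{J\text{ uses }v}\sqrt{m(J)}\le\frac{18a}{\ell_v}\le\frac{36a_u}{\ell_v}.$$
By \eqref{E:cost}, \eqref{E:inverse} and \eqref{E:budget}, all such hops together cost $v$ at most
\begin{equation}\label{E:forward}
\sum_{u<v}\lambda_u\,\frac{18\cdot36\,a_u}{F\ell_v}\,\Ex\Big[\frac1{\phi_{v,T_u(v)}}\Big]
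=\frac{648}{F}\sum_{u<v}\lambda_ua_u\le\frac{648\sqrt E}{F}.
\end{equation}
Since $q\ge2$ and $F\ge\Cb/2$, the sum of \eqref{E:origin} and \eqref{E:forward} is at most $11064\,q\sqrt E/\Cb$.

Finally, let $R=\Cb/(12000q\sqrt E)$. The random objects above have finitely many joint outcomes. Divide a batch of $nR$ message bits among these outcomes in proportion to their probabilities, and send each part along the corresponding route. For large $n$, every node needs fewer than $n$ channel uses for the batch. The error probability vanishes because the number of hops does not grow with $n$.

What a node sends for a batch depends only on transmissions of earlier nodes for that batch. We can therefore pipeline the batches: the $i$-th node in the order handles batch $b$ during block $b+i$ of $n$ channel uses. With a large fixed number of batches, the rate is arbitrarily close to $R$. This proves Theorem \ref{T:main}.

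\subsection{Proof of Lemma \ref{L:hop}}
Note that $\eta_v\le1$ for all $v$. If $u$ is digital, it sends the $k$ bits to one node of $J$, and they are forwarded along that node's path. For the other two types we use the following lemma, which is proved in the Appendix.

\begin{lemma}\label{L:estimate}
Let $u$ be discrete or Gaussian, with $\kappa_u(J)>0$. There are integers $Q\ge2$ and $r\ge1$ with $r/\log Q\le217q/\kappa_u(J)$, and weights $\alpha_j\ge0$ with $\sum_{j\in J}\alpha_j=1$, with the following property. Node $u$ can send any of the $Q$ equally spaced points $\xi$ from $-1$ to $1$ in $r$ channel uses, so that the nodes $j\in J$ obtain statistics $S_j$ that are independent given $\xi$ and satisfy
$$\Ex[S_j\,|\,\xi]=\alpha_j\xi,\qquad \mathrm{Var}(S_j\,|\,\xi)\le\alpha_j\sigma^2,\qquad\text{where }\sigma:=\frac1{6(Q-1)}.$$
\end{lemma}

We describe how one symbol $\xi$ is handled. All expectations are conditional on $\xi$. Let $\alpha(v)$ be the sum of $\alpha_j$ over those $j$ whose path contains $v$. Nodes with $\alpha(v)=0$ stay silent. Every other node $v\ne w$ adds the numbers received from its children, and also $S_v$ if $v\in J$. It rounds the sum to one of the two nearest multiples of
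$$\delta_v:=2\sigma\sqrt{\alpha(v)\eta_v},$$
at random and without bias, and passes the result $O_v$ to its parent.

Each rounding error has mean zero given all the $S_j$ and all earlier rounding errors, and has variance at most $\delta_v^2/4=\sigma^2\alpha(v)\eta_v$. The rounding errors contained in $O_v$ therefore have total variance at most
$$\sigma^2\sum_{j:\ v\text{ on the path of }j}\alpha_j\sum_{v'\text{ from $j$ to }v}\eta_{v'}\ \le\ \sigma^2\alpha(v).$$
Hence $O_v$ has mean $\alpha(v)\xi$ and variance at most $2\sigma^2\alpha(v)$.

In the same way, the sum formed at $w$ has mean $\xi$ and variance at most $2\sigma^2$. The $Q$ points are $2/(Q-1)$ apart. By Chebyshev's inequality, the point nearest to this sum differs from $\xi$ with probability at most $1/18$. Repeating the procedure independently creates a memoryless channel from $u$ to $w$. By Fano's inequality its capacity is at least
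$$\tfrac{17}{18}\log Q-H(\tfrac1{18})>0.6\log Q,$$
where $H$ is the binary entropy function. So $k$ bits can be sent reliably with $\lceil2k/\log Q\rceil$ symbols, which proves the first assertion.

For the second, $v$ has to describe the integer $L=O_v/\delta_v$. Since $\Ex O_v^2\le\alpha(v)^2+2\sigma^2\alpha(v)\le2\alpha(v)$, we have $\Ex L^2\le18(Q-1)^2/\eta_v$. The Elias code for $1+|L|$ followed by a sign bit is a prefix code of length at most $2\log(1+|L|)+2$. By Jensen's inequality its expected length is at most
$$\log\big(18Q^2/\eta_v\big)+2<2\log Q+7+\log(1/\eta_v).$$
Per message bit, this is strictly less than $18+2\log(1/\eta_v)$, which is at most $18/\sqrt{\eta_v}$. Given the transmitted codeword, the lengths for different symbols are independent and have bounded variance. The probability that they exceed the budget $18k/\sqrt{\eta_v}$ therefore vanishes. The randomness used for rounding can be fixed without increasing the average error probability. \hfill$\blacksquare$

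\subsection{Proof of Lemma \ref{L:group}}
Tokens travel in \emph{bundles}, which may merge but never split. The \emph{mean age} of a bundle $B$ at $v$ is $W(B,v)/m(B)$, and its \emph{class} is the integer part of the logarithm of its mean age.

Process the nodes $v>u$ in order. The bundles at $v$ are those sent to it, together with the singleton $\{v\}$ if there is a token $v$. Evaluate their works and classes at $v$, and do the following.
\begin{enumerate}
\item Every bundle with work at least $a$ becomes a group with root $v$.
\item Within each class, merge the remaining bundles one at a time, in a fixed order. Whenever the merged bundle reaches work at least $a$, it becomes a group with root $v$, and a new merged bundle is started.
\item At most one bundle per class is left, and its work is less than $a$. If $v\ne d$, send these bundles to $T(v)$. If $v=d$, each becomes a group with root $d$.
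\end{enumerate}

Property (a) is immediate. So is (e), because $W(\{j\},j)=m_j\ell_j\ge1/(2E)$. A group that is not full arises in step 3 at $d$, and there is at most one in each class. Since ages lie in $[1,2E^2]$, there are at most $2\log E+2\le4\sqrt E$ classes. This proves (b).

For (c) and (d) we may ignore the groups that use no node. Let $J$ be any other group, with root $w$. If $J$ arises in step 2 or 3, put $w'=w$. If it arises in step 1, then it reached $w$ as a single bundle, and we let $w'$ be the node that sent it. In both cases $J$ is a single bundle at $w'$, and
\begin{equation}\label{E:twoa}
W(J,w')<2a .
\end{equation}
Since $A_j(w)-\ell_w\le A_j(w')$ for all $j\in J$, this proves (c).

The class of the bundle containing a given token never decreases. Indeed, moving increases the mean age, and merging two bundles of the same class gives a bundle of that class. Suppose that $J$ uses $v$. Then some bundle $B\subseteq J$ leaves $v$, with mean age $\Lambda\ge\ell_v$, say. The class of $J$ at $w'$ is at least that of $B$, so the mean age of $J$ at $w'$ exceeds $\Lambda/2$. By \eqref{E:twoa},
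$$m(J)<4a/\Lambda .$$
Different groups that use $v$ contain different bundles leaving $v$, and these have different classes. List their mean ages as $\Lambda_0<\Lambda_1<\cdots$. Then $\Lambda_0\ge\ell_v$, and $\Lambda_i>2^{i-1}\ell_v$ for $i\ge1$. Therefore
$$\sum_{J\text{ uses }v}\sqrt{m(J)}\le2\sqrt{\frac a{\ell_v}}\Big(1+\sum_{i\ge1}2^{-(i-1)/2}\Big)\le9\sqrt{\frac a{\ell_v}},$$
which is (d). \hfill$\blacksquare$

\section{Proofs of Theorems \ref{T:bsc} and \ref{T:large}}\label{S:proof2}

Fix a reliable code for a diamond network. Let $X$ be the source's codeword, $Z_j$ the sequence received by relay $j$, and $U_j$ the sequence that the destination receives from relay $j$. As in \cite{WOX,LO}, we compare the relays with one more observation $Y$ of $X$, which is independent of everything else given $X$. The $U_j$ are conditionally independent given $X$, so Fano's inequality gives
\begin{equation}\label{E:fano}
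nR\le I(X;Y)+\sum_{j=1}^KI(X;U_j|Y)+o(n).
\end{equation}
The terms of the sum are controlled by the next lemma. It is the argument of \cite[Section V]{LO}, arranged so that $U$ may be a noisy function of $Z$. Its proof is in Section \ref{SS:rh}.

\begin{lemma}\label{L:rh}
Let $Y\leftrightarrow X\leftrightarrow Z\leftrightarrow U$ be a Markov chain with $I(Z;U)<\infty$, in which $U$ has a bounded conditional density or mass function given $Z$. Let $0<\eta<1$ and $\theta\ge0$. Suppose that a Markov kernel $\mathsf P$ from values of $Y$ to values of $Z$ satisfies
\begin{equation}\label{E:rh}
\Ex\big[\log(\mathsf Pf)(Y)\,\big|\,X=x\big]\ \ge\ \frac1{1-\eta}\log\Ex\big[f(Z)^{1-\eta}\,\big|\,X=x\big]-\theta
\end{equation}
for all $x$ and all bounded $f\ge0$. Then $I(X;U|Y)\le\eta I(Z;U)+\theta$.
\end{lemma}

We verify \eqref{E:rh} by reverse hypercontractivity, in the form
\begin{equation}\label{E:borell}
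\Ex\log\Ex[f(V')\,|\,V]\ \ge\ \frac1{1-\eta}\log\Ex\big[f(V')^{1-\eta}\big]\qquad(f\ge0\text{ bounded}).
\end{equation}
This holds if $V'=\sqrt\eta\,V+\sqrt{1-\eta}\,V''$ for independent standard Gaussian vectors $V,V''$ \cite{Borell}. It also holds if $V$ has independent coordinates with finitely many values, and $V'$ is obtained by independently keeping each coordinate with probability $\eta$ and resampling it otherwise \cite{MOS}.

In all the examples below, $\kappa_j(\{d\})\ge\kappa_s(\{j\})$ for each relay $j$. By subadditivity the cut around the source is then a minimum cut, so that
\begin{equation}\label{E:bc}
\Cb\ge\kappa_s\big(N(s)\big).
\end{equation}

\subsection{Proof of Theorem \ref{T:bsc}}
A binary symmetric link with $p=\Phi(-\sqrt g)$ is obtained from the Gaussian link by sending $\pm1$ and taking the sign of the output. It is thus enough to bound the capacity of the Gaussian network.

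Write $Z_j=\sqrt g\,X+N_j$, and take $Y=\sqrt g\,X+\sqrt\eta\,N'$ with $N'$ standard Gaussian. Let $\mathsf P$ add independent Gaussian noise of variance $1-\eta$ to each coordinate. By \eqref{E:borell}, condition \eqref{E:rh} holds with $\theta=0$. The power constraints give
$$I(X;Y)\le\frac{ng\log e}{2\eta},\qquad I(Z_j;U_j)\le\frac{ng\log e}2 .$$
With $\eta=1/\sqrt K$, Lemma \ref{L:rh} and \eqref{E:fano} yield
$$C\le\frac{g\log e}2\Big(\frac1\eta+K\eta\Big)=g\sqrt K\log e .$$

Now let $g=1/K$. In the Gaussian case, \eqref{E:bc} gives $\Cb\ge1/2$. In the binary case, put $\rho=1-2p$. Concavity of $\Phi$ on $[0,1]$ gives $\rho\ge0.68\sqrt g$, so $K\rho^2\ge0.46$. Let $X_s$ be uniform on $\{\pm1\}$, and let $S$ be the sum of the $K$ relay observations in one channel use. Then $\Ex[X_sS]=K\rho$ and $\Ex S^2\le K^2\rho^2+K$. By the Pinsker and Cauchy--Schwarz inequalities,
$$\Cb\ge I(X_s;S)\ge\frac{\log e}2\,\Ex\big[\Ex[X_s|S]^2\big]\ge\frac{\log e}2\cdot\frac{K\rho^2}{1+K\rho^2}>\frac15 .$$
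This proves Theorem \ref{T:bsc}.

\subsection{Proof of Theorem \ref{T:large}}
Let $b=\lceil K\log K\rceil$ and $q=2^{Kb}$. On input $x\in\{1,\ldots,q\}$, a source--relay link outputs a string of $q$ bits. Bit $x$ equals one, and the other bits are independent Bernoulli$(2^{-b})$. Each relay is digital with rate $b$.

For every input, the relative entropy between the output law and the i.i.d.\ Bernoulli$(2^{-b})$ law is $b$. Hence a source--relay link has capacity at most $b$. The input is one of the positions where all $K$ output strings equal one, and the expected number of such positions is less than $2$. For a uniform input, \eqref{E:bc} therefore gives $\Cb\ge Kb-1\ge3Kb/4$.

Let $Y$ be the output sequence of one more link of the same kind, so that $I(X;Y)\le nb$. Let $\mathsf P$ keep each of the $nq$ bits with probability $\eta=1/K$, and otherwise replace it by a fresh Bernoulli$(2^{-b})$ bit. Fix a codeword $x$. With probability $\eta^n$, the kernel keeps all $n$ bits that $x$ forces to equal one. Restrict the expectation defining $\mathsf Pf$ to this event, and apply \eqref{E:borell} to the other bits. This gives \eqref{E:rh} with $\theta=n\log K$. Since $I(Z_j;U_j)\le nb$, Lemma \ref{L:rh} and \eqref{E:fano} yield
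$$C\le b+K\big(b/K+\log K\big)\le3b .$$
Thus $\Cb\ge KC/4$, and $C>0$ by Proposition \ref{P:routing}. This proves Theorem \ref{T:large}.

\subsection{Proof of Lemma \ref{L:rh}}\label{SS:rh}
Let $f_u(z)$ be the conditional density of $U$ given $Z=z$, and let $p_u(x):=\Ex[f_u(Z)|X=x]$. For every $y$, the function $u\mapsto(\mathsf Pf_u)(y)$ is a probability density. Nonnegativity of relative entropy gives
$$I(X;U|Y)\le\Ex\log\frac{p_U(X)}{(\mathsf Pf_U)(Y)} .$$
Condition on $X=x$ and $U=u$. The law of $Y$ is then its law given $X=x$, so \eqref{E:rh} applies to $f_u$. By Bayes' rule and Jensen's inequality,
\begin{align*}
\log\Ex\big[f_u(Z)^{1-\eta}\,\big|\,x\big]&=\log p_u(x)+\log\Ex\big[f_u(Z)^{-\eta}\,\big|\,x,u\big]\\
&\ge\log p_u(x)-\eta\,\Ex\big[\log f_u(Z)\,\big|\,x,u\big].
\end{align*}
Combining these relations and averaging over $(x,u)$,
$$I(X;U|Y)\le\frac\eta{1-\eta}\,\Ex\log\frac{f_U(Z)}{p_U(X)}+\theta=\frac\eta{1-\eta}\,I(Z;U|X)+\theta .$$
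By the Markov property, $I(Z;U|X)=I(Z;U)-I(X;U)\le I(Z;U)-I(X;U|Y)$. Substituting this and multiplying by $1-\eta$ proves the lemma. \hfill$\blacksquare$

\section{Conclusion}\label{S:conclusion}
For single-source, single-destination networks with independent noises, no interference, and Gaussian links or bounded input alphabets, the cut-set bound exceeds the capacity by at most a factor $O(\sqrt E)$. One layer of very noisy binary symmetric relays already attains this order. The loss identified in \cite{WOX} can thus be large, but no arrangement of $E$ links makes it worse than this by more than a constant factor.

The result concerns the worst case and does not determine the capacity of an individual network. It also leaves open the best constant and the true dependence on $q$. We do not know whether the square-root law holds for multicast, since the trees in our scheme are drawn from a flow to one particular destination.

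\appendix[Proof of Lemma \ref{L:estimate}]
Write $\kappa=\kappa_u(J)$.

\emph{Discrete node.} Let $p(x)$ be the input distribution, $p_j(y|x)$ the link to $j$, and $p_j(y)$ its output distribution. For two inputs $x,x'$, put
$$g_j(x,x'):=\frac12\sum_y\frac{\big(p_j(y|x)-p_j(y|x')\big)^2}{p_j(y|x)+p_j(y|x')},$$
where terms with zero denominator are omitted. Bound relative entropy by $\chi^2$-divergence, and use
$$p_j(y)\ge\min\{p(x),p(x')\}\big(p_j(y|x)+p_j(y|x')\big).$$
This gives
\begin{align*}
I(X_u;Y_{uj})&\le(\log e)\sum_{x<x'}p(x)p(x')\sum_y\frac{\big(p_j(y|x)-p_j(y|x')\big)^2}{p_j(y)}\\
&\le2(\log e)\sum_{x<x'}\big(p(x)+p(x')\big)g_j(x,x').
\end{align*}
Fix a pair $x,x'$ that maximizes $\gamma:=\sum_{j\in J}g_j(x,x')$, and write $g_j=g_j(x,x')$. Summing over $j\in J$ gives $\kappa\le3(q-1)\gamma$.

Let $Q=2$ and $r=\lceil72/\gamma\rceil$. Node $u$ sends $\xi=1$ by repeating $x$ for $r$ channel uses, and $\xi=-1$ by repeating $x'$. The score
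$$\psi_j(y):=\frac{p_j(y|x)-p_j(y|x')}{p_j(y|x)+p_j(y|x')}$$
has conditional mean $g_j\xi$ and conditional second moment at most $2g_j$. Let $S_j$ be the sum of the $r$ scores at node $j$, divided by $r\gamma$, and let $\alpha_j=g_j/\gamma$. Then $S_j$ has mean $\alpha_j\xi$ and variance at most $2\alpha_j/(r\gamma)\le\alpha_j/36$. Since $\kappa\le\log q$,
$$r\le1+\frac{72}\gamma\le\frac{\log q+216(q-1)}\kappa\le\frac{217q}\kappa .$$

\emph{Gaussian node.} Let $\gamma=\sum_{j\in J}g_{uj}$ and $\alpha_j=g_{uj}/\gamma$, so that $\kappa=\frac12\log(1+\gamma)\le\gamma$. Node $u$ repeats $\xi$ for $r$ channel uses, which respects the power constraint because $|\xi|\le1$. Let $S_j$ be the sum of the $r$ outputs at $j$, multiplied by $\sqrt{g_{uj}}/(r\gamma)$. Then $S_j$ has mean $\alpha_j\xi$ and variance $\alpha_j/(r\gamma)$, so we need $r\gamma\ge36(Q-1)^2$.

If $\gamma\le36$, take $Q=2$ and $r=\lceil36/\gamma\rceil\le72/\kappa$. If $\gamma>36$, take $r=1$ and $Q=1+\lfloor\sqrt\gamma/6\rfloor$. Then $1+\gamma\le64Q^2$, so $\kappa\le\log(8Q)\le4\log Q$, and $r/\log Q\le4/\kappa$. \hfill$\blacksquare$

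\begin{thebibliography}{99}
\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{RK} N. Ratnakar and G. Kramer, ``The multicast capacity of deterministic relay networks with no interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Dana} A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi and M. Effros, ``Capacity of wireless erasure networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Zhang} Z. Zhang, ``Partial converse for a relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{Xue} F. Xue, ``A new upper bound on the capacity of a primitive relay channel based on channel simulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{WOX} X. Wu, A. \"Ozg\"ur and L.-L. Xie, ``Improving on the cut-set bound via geometric analysis of typical sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017; arXiv:1602.08540.
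\bibitem{WBO} X. Wu, L. P. Barnes and A. \"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{LO} J. Liu and A. \"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020; arXiv:1811.11303.
\bibitem{EGN} A. El Gamal, A. Gohari and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{WOPS} X. Wu, A. \"Ozg\"ur, M. Peleg and S. Shamai, ``New upper bounds on the capacity of primitive diamond relay channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019.
\bibitem{GLL} D. G\"und\"uz, Y. Liu and Y. Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034, 2026.
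\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{NNC} S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{CO} T. A. Courtade and A. \"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.
\bibitem{WO} X. Wu and A. \"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ND} U. Niesen and S. N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{EMZ} A. El Gamal, M. Mohseni and S. Zahedi, ``Bounds on capacity and minimum energy-per-bit for AWGN relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
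\bibitem{LM} E. L. Lawler and C. U. Martel, ``Computing maximal `polymatroidal' network flows,'' \emph{Math. Oper. Res.}, vol. 7, 1982.
\bibitem{KV} S. Kannan and P. Viswanath, ``Capacity of multiple unicast in wireless networks: A polymatroidal approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{CRS} J. Chen, R. Rajaraman and R. Sundaram, ``Meet and merge: Approximation algorithms for confluent flows,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2003.
\bibitem{PSSS} S.-H. Park, O. Simeone, O. Sahin and S. Shamai, ``Multihop backhaul compression for the uplink of cloud radio access networks,'' \emph{IEEE Trans. Veh. Technol.}, vol. 65, 2016.
\bibitem{YGK} Y. Yang, P. Grover and S. Kar, ``Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
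\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\end{thebibliography}

\end{document}
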